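\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\title{A Short Proof of Exact Conic Relaxation in Stand-alone DC Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal power flow (OPF) in a stand-alone direct-current microgrid (DC-MG) is a non-convex problem. Li, Liu, Wang, Low and Mei proved that its second-order cone programming (SOCP) relaxation is exact when the voltage upper bounds are uniform, the injection lower bounds are nonpositive and the network loss is positive. This paper gives a short, self-contained proof of that theorem. The voltages of a relaxed optimum are raised as far as its injections allow, but not above its highest voltage. The result is a feasible power flow that costs no more, and a maximum principle then shows that the optimum was a power flow already. The proof does not perturb the relaxed variables or distinguish which injection lower bounds bind, and it does not use the assumption on network loss.
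\end{abstract}

\begin{IEEEkeywords}
DC microgrid, optimal power flow, exact relaxation, maximum principle.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{irect-current} microgrids (DC-MGs) often run with no connection to a utility grid. No substation then fixes a voltage or absorbs an imbalance, so all voltages and injections must be scheduled within their limits. This optimal power flow (OPF) problem is non-convex, and it is useful to know when a convex program solves it.

For AC networks, a standard tool is second-order cone programming (SOCP). It is applied to radial load flow in \cite{Jabr2006}, and conditions for its exactness are surveyed in \cite{Low2014}. For DC networks, it is shown in \cite{Lavaei2011} that convex relaxation succeeds when injections have no lower bounds, owing to the sign pattern studied in \cite{Kim2003}. In \cite{Gan2014}, negative injection lower bounds are admitted for networks with a substation and uniform voltage upper bounds.

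The stand-alone case is settled by Li, Liu, Wang, Low and Mei \cite[Theorem~2]{Li2018}. Their proof, the only one we know of, adapts that of \cite{Gan2014}. It takes a line on which the rank constraint fails and applies one of three perturbations, according to whether the injection lower bound binds at neither end, one end or both ends. The first two lower the cost. The third spreads the failure to adjacent lines, and is repeated until positivity of the network loss is contradicted. Here the theorem is proved in the space of voltages, in the following steps.

\begin{itemize}
\item \textbf{Step 1}: \emph{Raising the Voltages.} The voltages of a relaxed optimum are raised as far as possible, with no injection exceeding its relaxed value and no voltage exceeding the largest initial voltage $M$. The resulting power flow is feasible, so by optimality its injections equal the relaxed ones.
\item \textbf{Step 2}: \emph{Maximum Principle.} A bus that started at $M$ has not moved. Since its injection is unchanged, its lines satisfy the rank constraint and its neighbors have not moved either. This extends to the whole network.
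\end{itemize}

The tools are classical. Voltages are recovered as square roots of relaxed variables, as in \cite{Kim2003,Lavaei2011} and \cite[Section~V-C]{Li2018}. Step 1 is the extremal-element argument of complementarity theory \cite{Cottle1972,Tamir1974}, a finite analogue of Perron's method. Related monotonicity arguments produce high-voltage power flow solutions in \cite{Dvijotham2017,Taheri2018}. Closest to Step 1 is \cite{Chen2022}, where the DC load flow with a slack bus and prescribed injections is solved by maximizing the sum of voltages over a relaxation, provided that the maximizer lies strictly within the operating limits. Step 2 is the usual proof of the strong maximum principle on a graph. What this paper adds is their combination through the cap $M$, which both secures the injection lower bounds in Step 1 and supplies the starting bus for Step 2. No result from the cited works is needed in the proof.

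Section \ref{sec:formulation} states the OPF problem. Section \ref{sec:exact} presents the theorem and two lemmas, whose proofs form the Appendix. Section \ref{sec:case} works through a two-bus system, and Section \ref{sec:conclusion} concludes.

\section{OPF Problem of DC-MGs}\label{sec:formulation}

\subsection{Basic Formulation}
The model and notation are those of \cite{Li2018}. The network is a connected graph on the buses $\mathcal{N}:=\{1,\dots,n\}$. We write $i\sim j$ if a line joins $i$ and $j$, and $y_{ij}=y_{ji}>0$ for its conductance. A voltage vector $U\in\mathbb{R}^n$ produces the injections
\begin{equation}\label{eq:F}
F_i(U):=\sum_{j:j\sim i}U_i\,(U_i-U_j)\,y_{ij},\quad i\in\mathcal{N}.
\end{equation}
The problem to be solved is
\begin{subequations}
\begin{align}
\text{OPF1:}~\min_{p,V}~ & h(p)=\sum_{i\in\mathcal{N}}f_i(p_i)\nonumber\\
\text{s.t.}~ & p_i=F_i(V),~i\in\mathcal{N};\\
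& \underline{p}_i\le p_i\le\overline{p}_i,~i\in\mathcal{N};\\
& \underline{V}_i\le V_i\le\overline{V}_i,~i\in\mathcal{N},
\end{align}
\end{subequations}
where every $f_i$ is strictly increasing and every $\underline{V}_i$ is positive.

\subsection{Equivalent Transformation}
The \emph{lift} of $(p,V)$ is the point $(p,v,W)$ with $v_i=V_i^2$ for $i\in\mathcal{N}$ and $W_{ij}=V_iV_j$ for $i\sim j$. If $(p,V)$ is feasible for OPF1, its lift satisfies
\begin{subequations}\label{eq:lifted}
\begin{align}
& p_i=\sum_{j:j\sim i}(v_i-W_{ij})\,y_{ij},~i\in\mathcal{N};\label{eq:balance}\\
& \underline{p}_i\le p_i\le\overline{p}_i,\quad \underline{V}_i^2\le v_i\le\overline{V}_i^2,~i\in\mathcal{N};\label{eq:bounds}\\
& W_{ij}=W_{ji}\ge0,~i\sim j;\label{eq:sym}\\
& R_{ij}:=\begin{bmatrix}v_i&W_{ij}\\W_{ji}&v_j\end{bmatrix}\succeq0,~i\sim j;\label{eq:psd}\\
& \operatorname{rank}(R_{ij})=1,~i\sim j.\label{eq:rank}
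\end{align}
\end{subequations}
Conversely, \eqref{eq:sym} and \eqref{eq:rank} give $W_{ij}=\sqrt{v_iv_j}$. Hence every solution of \eqref{eq:lifted} is the lift of a feasible point of OPF1, namely the one with $V_i=\sqrt{v_i}$.

\section{Exactness of Conic Relaxation}\label{sec:exact}

\subsection{SOCP Relaxation}
Dropping the rank constraint leaves
\begin{equation*}
\text{RL1:}~\min_{p,v,W}~h(p)\quad\text{s.t.}~\eqref{eq:balance}\text{ -- }\eqref{eq:psd}.
\end{equation*}
As in \cite{Li2018}, RL1 is called \emph{exact} if \eqref{eq:rank} holds at \emph{all} of its optimal solutions.

For a feasible point $(p,v,W)$ of RL1, we always write
\begin{equation*}
V_i:=\sqrt{v_i}>0,\qquad M:=\max_{i\in\mathcal{N}}V_i .
\end{equation*}
Since $\det R_{ij}\ge0$, we have
\begin{equation}\label{eq:cone}
W_{ij}\le V_iV_j,\quad i\sim j,
\end{equation}
and \eqref{eq:rank} says that equality holds on every line.

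\subsection{Assumptions}
\begin{assumption}\label{as:v}
$\overline{V}_1=\dots=\overline{V}_n>0$.
\end{assumption}
\begin{assumption}\label{as:p}
$\underline{p}_i\le0$ for all $i\in\mathcal{N}$.
\end{assumption}

Both are assumed in \cite{Li2018}, the second as part of the model. The further hypothesis $\sum_ip_i>0$ made there is omitted here.

\subsection{Exactness of the Relaxation}
The following statement contains \cite[Theorem~2]{Li2018}.

\begin{theorem}\label{thm:exact}
Under Assumptions \ref{as:v} and \ref{as:p}, every optimal solution of RL1 satisfies \eqref{eq:rank}.
\end{theorem}

The proof uses one lemma for each step. Neither lemma involves the cost or the two assumptions.

\begin{lemma}\label{lem:raise}
Let $(p,v,W)$ be feasible for RL1. Then there is a $U\in\mathbb{R}^n$ such that, for all $i\in\mathcal{N}$,
\begin{equation*}
V_i\le U_i\le M\quad\text{and}\quad\min\{p_i,0\}\le F_i(U)\le p_i .
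\end{equation*}
\end{lemma}

Lemma \ref{lem:raise} is proved in Appendix \ref{app:raise}.

The reason is that a voltage can be raised until either the injection at its bus reaches $p_i$ or the voltage reaches $M$. In the second event the bus has the highest voltage in the network, so it cannot draw power. This last observation also underlies \cite[Lemma~2]{Li2018}.

\begin{lemma}\label{lem:max}
Let $(p,v,W)$ be feasible for RL1. If some $U\in\mathbb{R}^n$ satisfies $V_i\le U_i\le M$ and $F_i(U)=p_i$ for all $i\in\mathcal{N}$, then $W_{ij}=V_iV_j$ for all $i\sim j$.
\end{lemma}

Lemma \ref{lem:max} is proved in Appendix \ref{app:max}.

Under the two assumptions, the vector $U$ of Lemma \ref{lem:raise} is a feasible operating point. If $(p,v,W)$ is optimal, $U$ cannot reduce any injection, so Lemma \ref{lem:max} applies. This deduction of Theorem \ref{thm:exact} is written out in Appendix \ref{app:thm}.

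\begin{remark}
Omitting the loss hypothesis is only a slight gain in generality. By \eqref{eq:balance},
\begin{equation*}
\sum_{i\in\mathcal{N}}p_i=\sum_{i\sim j,\,i<j}\!\big[(V_i-V_j)^2+2(V_iV_j-W_{ij})\big]y_{ij},
\end{equation*}
so the loss is automatically positive at any feasible point of RL1 that violates \eqref{eq:rank}. The proof does not use this identity.
\end{remark}

\subsection{Topology and Operating Mode}
Connectivity is the only property of the graph that is used, so tree and mesh networks are treated alike.

The argument also covers a grid-connected DC-MG with strictly increasing costs. Suppose a substation bus $r$ has $\underline{p}_r=-\infty$ and a fixed voltage not exceeding the common upper bound of the other buses. Add the condition $U_r=V_r$ to the set $\mathcal{K}$ in Appendix \ref{app:raise}. The lower estimate on $F_i(U)$ is then lost only for $i=r$, where it is not needed, and the rest of the proof is unchanged.

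\section{Case Studies}\label{sec:case}
The examples below are not needed for the proof. They use two buses with $y_{12}=1$ and $h(p)=p_1+p_2$. Unless stated otherwise, the limits are $4\le V_1,V_2\le10$ and $0\le p_1\le100$, and the load is fixed at $p_2=-9$.

\subsection{Raising the Voltages}
The point $v=(100,64)$, $W_{12}=73$, $p=(27,-9)$ is feasible for RL1 and violates \eqref{eq:rank}. Taking square roots gives $V=(10,8)$ and $F(V)=(20,-16)$, which oversupplies the load. Here $M=10$, so bus 1 stays fixed while bus 2 rises until its injection returns to $-9$. This yields $U=(10,9)$ and $F(U)=(10,-9)$. The new point is feasible for OPF1, and the cost falls from $18$ to $1$.

\subsection{Role of the Assumptions}
Neither assumption can be deleted from Theorem \ref{thm:exact}.
\begin{enumerate}
\item Change the voltage limits to $9\le V_1\le10$ and $4\le V_2\le6$. Then $F_2(V)\le-12$, so OPF1 is infeasible. RL1 has the feasible point $v=(100,36)$, $W_{12}=45$, $p=(55,-9)$.
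\item Keep the original voltage limits and set $\underline{p}_1=27$. A power flow with $p_2=-9$ has $p_1=9V_1/V_2\le22.5$, so OPF1 is infeasible. The relaxed point with $p=(27,-9)$ above remains feasible for RL1.
\end{enumerate}
In both cases RL1 has an optimal solution by compactness, and that solution cannot satisfy \eqref{eq:rank}.

\section{Conclusions}\label{sec:conclusion}
The exactness theorem of \cite{Li2018} has been proved in full by comparing a relaxed optimum with a single power flow. The proof shows what each hypothesis is for:
\begin{enumerate}
\item Uniform voltage upper bounds allow every voltage to rise to $M$, and nonpositive injection lower bounds keep a bus feasible when it gets there.
\item Strictly increasing costs force the raised voltages to reproduce the optimal injections.
\item Connectivity carries the rank constraint from a bus of highest voltage to every line.
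\end{enumerate}
Line current limits are not part of that theorem, and no claim is made about them here.

\appendix

\subsection{Proof of Lemma \ref{lem:raise}}\label{app:raise}
\begin{IEEEproof}
The set
\begin{equation*}
\mathcal{K}:=\{U:\ V_i\le U_i\le M,\ F_i(U)\le p_i\ \text{for all }i\in\mathcal{N}\}
\end{equation*}
is compact, and it contains $V$ by \eqref{eq:balance} and \eqref{eq:cone}. Let $U$ maximize $\sum_iU_i$ over $\mathcal{K}$. It suffices to show that $F_i(U)<p_i$ implies $F_i(U)\ge0$.

Suppose $F_i(U)<p_i$. A small increase of $U_i$ preserves this inequality. It increases no $F_k$ with $k\ne i$, because $U_i$ enters $F_k$ at most through the term $-U_kU_iy_{ki}$. Maximality therefore forces $U_i=M$, and then every term of \eqref{eq:F} is nonnegative.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:max}}\label{app:max}
\begin{IEEEproof}
A bus with $V_i=M$ has $U_i=V_i$. At any bus $i$ with $U_i=V_i$, subtracting \eqref{eq:F} from \eqref{eq:balance} gives
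\begin{equation*}
0=p_i-F_i(U)=\sum_{j:j\sim i}(V_iU_j-W_{ij})\,y_{ij}.
\end{equation*}
By \eqref{eq:cone}, $V_iU_j\ge V_iV_j\ge W_{ij}$, so both inequalities must be equalities. Thus $U_j=V_j$ and $W_{ij}=V_iV_j$ for every neighbor $j$ of $i$. Since the network is connected, this argument reaches every bus, and hence every line.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:thm}
\begin{IEEEproof}
Let $(p,v,W)$ be optimal for RL1, and take $U$ from Lemma \ref{lem:raise}. By \eqref{eq:bounds} and Assumptions \ref{as:v} and \ref{as:p}, for all $i\in\mathcal{N}$,
\begin{gather*}
\underline{V}_i\le V_i\le U_i\le M\le\overline{V}_i,\\
\underline{p}_i\le\min\{p_i,0\}\le F_i(U)\le p_i\le\overline{p}_i .
\end{gather*}
So $(F(U),U)$ is feasible for OPF1, its lift is feasible for RL1, and $h(F(U))\ge h(p)$. Since $F_i(U)\le p_i$ and each $f_i$ is strictly increasing, $F(U)=p$. Lemma \ref{lem:max} now gives $W_{ij}=V_iV_j$ on every line, which is \eqref{eq:rank}.
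\end{IEEEproof}

\end{document}
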